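# Beyond Decoupled Returns: Convergence of Flexible-Participation Federations in Coupled Games and the Price of Opting Out

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed-motive game, each agent's return depends on the policies of the others. The convergence theorem for the Flexible-Participation Federation (FPF) of Dong et al. (2025) leaves out this dependence, and its bound has an error floor caused by agent diversity. We extend the theorem to coupled games through an Externality-Tracking Federation (ETF). We assume that the regularization exceeds the smoothness constant of the game, the externality gradients are $\kappa$-Lipschitz, the egalitarian policy is fixed, and $N_p$ of $N$ members are sampled uniformly. Other agents may never join. Up to an $\mathcal O(1/T)$ start-up term and local training errors, the expected squared gradient of the members' welfare after $T$ rounds is $\mathcal O\big([\kappa d+(1+\sqrt N/N_p)(\ell+\kappa)]\Delta/T\big)$. Here $d$ is the policy dimension, $\ell$ is the Lipschitz constant of the FPF uploads, and $\Delta$ is the initial gap. There is no diversity floor. We also prove that the term $\kappa d$ is necessary: if one agent never joins and only its equilibrium responses are observed, every randomized protocol has worst-case error $\Omega(\kappa d\Delta/T)$ for $d\le T\le cd^2/\log d$.

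## Introduction

Agents who share a resource affect one another. A harvester who becomes greedier lowers the returns of its neighbors, whether or not they belong to the same federation. FPF (Dong et al. 2025) steers such agents by broadcasting a policy parameter $\omega$, toward which they regularize their own policies. Theorem 1 of that paper states that the squared gradient of the federated objective converges at rate $\mathcal O(1/T)$ to a ball of constant radius. It also bounds the discrepancy between individual and federated policies.

However, that analysis treats each return as a function of the agent's own parameter alone. *In a game, moving $\omega$ also moves the other agents, and an agent's uploaded policy does not reveal what their movement costs it.* Proposition 1 shows that this omission can make the aggregation rule stall at a nonstationary point.

In this paper, each member estimates the missing effect from its own returns. Our contributions are as follows:

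- We propose ETF and extend both parts of the FPF theorem to coupled games with smooth externalities, including games with agents who never join. The gradient bound has no diversity floor. The condition $\lambda_u>2\sqrt2(\lambda_e+L)$ on the regularization is relaxed to $\lambda_u+\lambda_e>L$ (Theorem 1).
- In the coefficient of $\Delta/T$, the dimension multiplies only the coupling constant $\kappa$, and its cost is added to the cost of partial participation. Decoupled games have $\kappa=0$.
- With one agent opting out, the term $\kappa d$ is optimal for $d\le T\le cd^2/\log d$, among all randomized protocols that observe one equilibrium per round (Theorem 2). The proof gives a tight lower bound, in this range, for smooth nonconvex optimization from exact function values.

## Related Work

**Federated Optimization.** The FPF theorem has the form of the pFedMe analysis (Dinh, Tran, and Nguyen 2020). For decoupled objectives, variance reduction removes the diversity floor and gives the factor $1+\sqrt N/N_p$ (Fang et al. 2018; Li, Hanzely, and Richtárik 2021). The underlying finite-sum complexity is tight (Peng, Tang, and Jia 2026), and nonstationary participation has also been studied (Xiang et al. 2026). We claim no new rate for decoupled objectives. Our aggregation step is the ZeroSARAH estimator of Li, Hanzely, and Richtárik.

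**Steering Games.** Multiplayer federated learning (Yoon, Choudhury, and Loizou 2025) computes equilibria of coupled games, without a leader who optimizes welfare. Hypergradient methods (Liu et al. 2022; Grontas et al. 2024) use derivatives of the followers' problems, which an agent who opts out does not supply. Maheshwari et al. (2023) avoid these derivatives and obtain a rate of order $T^{-1/2}$. Derivative-free methods (Nesterov and Spokoiny 2017; Fang et al. 2018) can reach $1/T$, but they multiply the whole smoothness constant $\ell+\kappa$ by $d$. They therefore lose the dimension-free rate even when the coupling vanishes. Our coordinate memory follows SEGA (Hanzely, Mishchenko, and Richtárik 2018).

**Lower Bounds.** Duchi et al. (2015) prove dimension-dependent bounds for stochastic convex derivative-free optimization. Carmon et al. (2020) prove the dimension-free bound for finding stationary points. We borrow their randomly rotated chain, the smooth gating of Arjevani et al. (2023), and the idea of confining information near a hidden path (Hirsch, Papadimitriou, and Vavasis 1989). Our construction makes every link cost $\Omega(d)$ exact values. We know of no earlier bound of this strength for randomized methods.

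## Preliminary

### Problem Formulation

There are $n$ agents with policy parameters $\theta_i\in\mathbb R^d$ and returns $\mathcal J_i(\theta)$, where $\theta=(\theta_1,\dots,\theta_n)$. The first $N\ge2$ agents are *members*, who sometimes participate. The remaining $n-N\ge0$ are *outsiders*, who never upload anything.

As in FPF, every agent receives the broadcast $\omega$ and maximizes

$$U_i(\theta;\omega)=\mathcal J_i(\theta)-\frac{\lambda_u}2\|\theta_i-\omega\|^2-\frac{\lambda_e}2\|\theta_i-\bar\omega\|^2$$

over $\theta_i$. Here $\lambda_u>0$, $\lambda_e\ge0$, and the egalitarian parameter $\bar\omega$ is held fixed. Under Assumption 1 below, this game has a unique Nash equilibrium $\theta^*(\omega)$. The federation maximizes the members' welfare

$$F(\omega)=\frac1N\sum_{i=1}^NF_i(\omega),\qquad F_i(\omega)=U_i(\theta^*(\omega);\omega).$$

We assume that $\Delta=\sup F-F(\omega_0)$ is finite. A *round* consists of one broadcast, local training, and possibly uploads from the participants.

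### Externalities

Define the FPF direction $v_i$ and the *externality gradient* $e_i$ by

$$v_i(\omega)=\lambda_u(\theta_i^*(\omega)-\omega),\qquad e_i(\omega)=\nabla F_i(\omega)-v_i(\omega).$$

Call the game *decoupled* if each $\mathcal J_i$ depends only on $\theta_i$. Then $F_i$ is a Moreau envelope and $e_i=0$. This is the identity $\nabla F_i=v_i$ on which FPF rests (Dong et al. 2025, Eq. (12)). When $\theta^*$ and $\mathcal J_i$ are differentiable, the chain rule and $\nabla_iU_i=0$ give

$$e_i(\omega)=\sum_{j\ne i}D\theta_j^*(\omega)^\top\nabla_j\mathcal J_i(\theta^*(\omega)).\tag{1}$$

**Proposition 1.** *There are two smooth games with bounded returns and zero gradient diversity such that any rule that sees only the agents' policies has $\mathbb E\|\nabla F\|^2\ge1/2$ at its output in one of them. This holds with full participation and exact training.*

*Proof.* Take $n=N=2$, $d=1$ and $\lambda_e=0$. Let $\mathcal J_1=\sin(\theta_2+\phi)$ and $\mathcal J_2=\sin(\theta_1+\phi)$, with $\phi\in\{0,\pi/2\}$. Both games have $\theta_i^*(\omega)=\omega$, so the rule cannot distinguish them. The two values of $F'(\omega)^2=\cos^2(\omega+\phi)$ sum to one. ∎

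In these games, the FPF aggregation step never moves $\omega$.

## Externality-Tracking Federation

Each iteration of ETF adds one probe, in which the federation shifts a random coordinate of $\omega$. Every member observes the change in its own return and learns one coordinate of $e_i$. It can do so in rounds in which it does not participate. No agent differentiates with respect to another agent's policy.

Write $\mathbf 1_j$ for the $j$th coordinate vector, $p=N_p/N$, and $\operatorname{avg}$ for the mean over the current participants.

---

**Algorithm 1: Externality-Tracking Federation (ETF)**

**Input:** $\omega_0$, step size $\eta$, probe radius $r$, number of iterations $K$.

**Initialize** $m_{i,-1}=\hat e_{i,-1}=y_{i,-1}=\hat y_i=g_{-1}=0$.

**For** $k=0,\dots,K-1$:

1. Broadcast $\omega_k$. All agents train and obtain $\tilde\theta_{i,k}$. Each member records $\tilde v_{i,k}=\lambda_u(\tilde\theta_{i,k}-\omega_k)$ and an estimate $\tilde F_i$ of $F_i(\omega_k)$.
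2. Draw $j$ uniformly from $\{1,\dots,d\}$ and broadcast $\omega_k+r\mathbf 1_j$. All agents train. Each member records an estimate $\tilde F_i'$ of $F_i(\omega_k+r\mathbf 1_j)$.
3. Each member obtains $m_{i,k}$ from $m_{i,k-1}$ by overwriting coordinate $j$ with $(\tilde F_i'-\tilde F_i)/r-(\tilde v_{i,k})_j$. It then sets
$$\hat e_{i,k}=(1-1/d)\hat e_{i,k-1}+m_{i,k}/d,\qquad y_{i,k}=\tilde v_{i,k}+\hat e_{i,k}.$$
4. A fresh uniformly random set of $N_p$ members uploads $y_{i,k}-y_{i,k-1}$ and $y_{i,k}-\hat y_i$.
5. The federation sets $\omega_{k+1}=\omega_k+\eta g_k$, where
$$g_k=(1-p)\big[g_{k-1}+\operatorname{avg}(y_{i,k}-y_{i,k-1})\big]+p\Big[\frac1N\sum_{i=1}^N\hat y_i+\operatorname{avg}(y_{i,k}-\hat y_i)\Big].$$
6. Participants set $\hat y_i=y_{i,k}$. The federation updates $\sum_i\hat y_i$ from their uploads.

---

The averaging in step 3 makes $\hat e_i$ change slowly. This keeps the cost of probing separate from the cost of sampling.

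### Theoretical Analysis

Let $G(\theta)=(\nabla_i\mathcal J_i(\theta))_{i=1}^n$ collect the agents' own gradients, and put $\lambda=\lambda_u+\lambda_e$.

**Assumption 1** (Smooth game). *$G$ is $L$-Lipschitz with $L>0$, and $\mu:=\lambda-L>0$.*

**Assumption 2** (Smooth externalities). *The members' functions $F_i$ are differentiable, and for all $\omega,\omega'$,*
$$\frac1N\sum_{i=1}^N\|e_i(\omega)-e_i(\omega')\|^2\le\kappa^2\|\omega-\omega'\|^2.$$

**Assumption 3** (Training accuracy). *After any broadcast $\omega$, conditionally on the past and for some $\delta\ge0$ and $\tau>0$,*
$$\frac1N\sum_{i=1}^N\mathbb E\|\tilde\theta_i-\theta_i^*(\omega)\|^2\le\delta^2,\qquad \frac1N\sum_{i=1}^N\mathbb E(\tilde F_i-F_i(\omega))^2\le\tau^2.$$

**Assumption 4** (Bounded diversity and externality; part (b) only). *If all agents use the same parameter, the variance of their $n$ own gradients is at most $\sigma^2$. Also, $\|\frac1N\sum_{i\le N}e_i(\omega)\|\le C_e$ for all $\omega$.*

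In a decoupled game with $L$-smooth returns and $\lambda>L$, Assumptions 1 and 2 hold with $\kappa=0$. Appendix 1 shows that they also hold for every finite discounted Markov game with tabular softmax policies, once $\lambda>L$. It further shows that independent gradient ascent converges geometrically to $\theta^*(\omega)$, so accurate training needs no extra uploads.

Define

$$\ell=\sqrt{\frac nN}\,\frac{\lambda_u(L+\lambda_e)}\mu,\qquad \zeta=\frac{N(N-N_p)}{N_p^2(N-1)}\le\frac N{N_p^2},\qquad \Lambda=\kappa d+(1+\sqrt\zeta)(\ell+\kappa).$$

Let $V_0$ and $E_0$ be the means over members of $\|v_i(\omega_0)\|^2$ and $\|e_i(\omega_0)\|^2$.

**Theorem 1.** *Under Assumptions 1–3, run ETF for $T=2K$ rounds with $\eta=1/(60\Lambda)$ and $r=2\sqrt{\tau/(\ell+\kappa)}$. Let $k$ be uniform on $\{0,\dots,K-1\}$. Then, with absolute constants in $\mathcal O(\cdot)$,*

$$(a)\quad \mathbb E\|\nabla F(\omega_k)\|^2\le\frac{240\Lambda\Delta}T+\mathcal O\Big(\frac{\zeta V_0+(d+\zeta/d)E_0}T\Big)+\mathcal O\Big((1+\zeta)\lambda_u^2\delta^2+(d+\zeta/d)(\ell+\kappa)\tau\Big).$$

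*If Assumption 4 also holds, then*

$$(b)\quad\frac1N\sum_{i=1}^N\mathbb E\|\tilde\theta_{i,k}-\omega_k\|^2\le\frac4{\lambda_u^2}\,\mathbb E\|\nabla F(\omega_k)\|^2+2\delta^2+\frac{2n\sigma^2}{N\mu^2}+\frac{4C_e^2}{\lambda_u^2}.$$

The proof is in Appendix 2. The last term of (a) contains only training errors, so $\delta^2,\tau=\mathcal O(1/T)$ gives an $\mathcal O(1/T)$ rate with no floor. In a decoupled game, the probes can be omitted by setting $m_{i,k}=0$. Then $\kappa=E_0=C_e=0$ and the $\tau$ term disappears. The remaining coefficient of $\delta^2$ can exceed that of FPF when $N_p<\sqrt N$.

The term $C_e$ in (b) reflects the game itself. At a stationary point of $F$, the members' mean policy differs from $\omega$ by exactly $-\frac1{N\lambda_u}\sum_ie_i(\omega)$.

FPF also has a separate training step for the utilitarian return. Any such $L_0$-smooth term $F_0(\omega)$ can be added to $F$ if the federation adds its exact gradient to the step direction. Part (a) then holds with $\Lambda+L_0$ in place of $\Lambda$, by the same proof.

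## The Price of Opting Out

We now ask whether a better protocol could avoid the factor $d$. We give the protocol much more information than ETF has. It knows every member's return function in advance. In each round it chooses $\omega$, and it observes the exact equilibrium policies and returns of all agents. It may use unlimited computation and randomness. Only the return function of one outsider is unknown.

### Theoretical Analysis

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\lambda_e=0$, $0<L<\lambda_u$, $\kappa,\Delta>0$, $n=N+1$, $\omega_0=0$, $d\ge2$, and $d\le T\le cd^2/\log d$. For every such protocol using $T$ rounds, there is a game satisfying Assumptions 1 and 2, with initial gap at most $\Delta$, $V_0=0$ and $E_0\le2\kappa\Delta$, in which the output $\hat\omega$ satisfies*

$$\mathbb E\|\nabla F(\hat\omega)\|^2\ge c\,\frac{\kappa d\Delta}T.$$

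The proof is in Appendix 3. Suppose that coupling is the dominant cost, meaning $(1+\sqrt\zeta)(\ell+\kappa)=\mathcal O(\kappa d)$. On the class of games in Theorem 2, Theorem 1 with sufficiently accurate training gives $\mathcal O(\kappa d\Delta/T)$. The minimax rate in this regime is therefore $\Theta(\kappa d\Delta/T)$.

## Conclusion

We extended the FPF convergence theorem to coupled games with smooth externalities and removed its diversity floor. We also showed that, over the stated range of horizons, one agent who opts out can force the dimension factor in our rate.

Our results count rounds rather than environment samples, and they assume uniform sampling and a fixed egalitarian policy. The lower bound concerns only the term $\kappa d$. Sample complexity and horizons beyond $d^2/\log d$ are left for future work.

## References

Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.

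Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*.

Dinh, C. T.; Tran, N. H.; and Nguyen, T. D. 2020. Personalized federated learning with Moreau envelopes. In *NeurIPS*.

Dong, S.; Li, C.; Yang, S.; Cao, H.; Yang, W.; and Gao, Y. 2025. Beyond mandatory federations: Balancing egoism, utilitarianism and egalitarianism in mixed-motive games. In *AAAI*.

Duchi, J.; Jordan, M.; Wainwright, M.; and Wibisono, A. 2015. Optimal rates for zero-order convex optimization. *IEEE Transactions on Information Theory*.

Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*.

Grontas, P.; et al. 2024. BIG Hype: Best intervention in games via distributed hypergradient descent. *IEEE Transactions on Automatic Control*.

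Hanzely, F.; Mishchenko, K.; and Richtárik, P. 2018. SEGA: Variance reduction via gradient sketching. In *NeurIPS*.

Hirsch, M.; Papadimitriou, C.; and Vavasis, S. 1989. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*.

Li, Z.; Hanzely, S.; and Richtárik, P. 2021. ZeroSARAH: Efficient nonconvex finite-sum optimization with zero full gradient computation. *arXiv:2103.01447*.

Liu, B.; et al. 2022. Inducing equilibria via incentives: Simultaneous design-and-play ensures global convergence. In *NeurIPS*.

Maheshwari, C.; et al. 2023. Follower agnostic methods for Stackelberg games. *arXiv:2302.01421*.

Nesterov, Y.; and Spokoiny, V. 2017. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*.

Peng, Y.; Tang, Z.; and Jia, W. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. *arXiv:2609.00045*.

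Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Xiang, M.; Ioannidis, S.; Yeh, E.; Joe-Wong, C.; and Su, L. 2026. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. *arXiv:2609.04763*.

Yoon, T.; Choudhury, S.; and Loizou, N. 2025. Multiplayer federated learning: Reaching equilibrium with less communication. *arXiv:2501.08263*.

## Appendix 1: The Regularized Game

**Lemma 1.** *Under Assumption 1, $\theta^*(\omega)$ exists, is unique, and is Lipschitz with constant $\Theta:=\sqrt n\lambda_u/\mu$. Moreover,*
$$\frac1N\sum_{i\le N}\|v_i(\omega)-v_i(\omega')\|^2\le\ell^2\|\omega-\omega'\|^2.$$

*Proof.* Each $U_i$ is $\mu$-strongly concave in $\theta_i$. Hence the equilibria are exactly the solutions of

$$\theta_i=\big(\lambda_u\omega+\lambda_e\bar\omega+G_i(\theta)\big)/\lambda,\qquad i=1,\dots,n.\tag{2}$$

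The right side is a contraction with ratio $L/\lambda$, which gives existence and uniqueness. Iterating it is independent gradient ascent with step $1/\lambda$.

Subtracting (2) at two points gives $\mu\|\theta^*(\omega)-\theta^*(\omega')\|\le\sqrt n\lambda_u\|\omega-\omega'\|$. Also $v_i=(\lambda_u/\lambda)(G_i(\theta^*)-\lambda_e(\omega-\bar\omega))$. The stacked vector $(v_i)$ is therefore Lipschitz with constant $(\lambda_u/\lambda)(L\Theta+\sqrt n\lambda_e)\le\sqrt N\ell$. ∎

**Verifying Assumption 2.** Suppose that $DG$ is $L_2$-Lipschitz. Suppose also that each cross-gradient $(\nabla_j\mathcal J_i)_{j\ne i}$ has norm at most $C_\times$ and is $L_\times$-Lipschitz. By (2), $D\theta^*=\lambda_u(\lambda I-DG)^{-1}(\mathbf 1\otimes I)$. This matrix has norm at most $\Theta$ and, by the resolvent identity, Lipschitz constant at most $L_2\Theta^2/\mu$. Equation (1) then gives

$$\kappa\le\Theta^2(L_\times+C_\times L_2/\mu).$$

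In a finite discounted Markov game, returns are rational functions of the action probabilities, with no poles on the compact policy set. Under tabular softmax policies, the returns and their derivatives of each order are therefore bounded. Thus $L$, $L_2$, $C_\times$, $L_\times$ and $\Delta$ are finite.

## Appendix 2: Proof of Theorem 1

For random vectors indexed by members, write $\|a\|_*^2=\frac1N\sum_i\mathbb E\|a_i\|^2$. Abbreviate $e_k=(e_i(\omega_k))_i$, and set $e_{-1}=\tilde v_{-1}=0$. Sums over $k$ run from $0$ to $K-1$. Put $s_0=0$ and $s_k^2=\mathbb E\|\omega_k-\omega_{k-1}\|^2$ for $k\ge1$, and define

$$S^2=\sum_ks_k^2,\qquad \xi^2=3\lambda_u^2\delta^2+6d(\ell+\kappa)\tau,\qquad Z=dE_0+d^2\kappa^2S^2+K\xi^2.$$

**Lemma 2.** *We have $\sum_k\|\hat e_k-e_k\|_*^2\le12Z$ and $\sum_k\|\hat e_k-\hat e_{k-1}\|_*^2\le51Z/d^2$.*

*Proof.* The coordinate written in step 3 differs from $(e_i(\omega_k))_j$ by three errors.

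- The finite-difference error has $\|\cdot\|_*$-norm at most $(\ell+\kappa)r/2$, by Lemma 1 and Assumption 2.
- The error from the two return estimates has norm at most $2\tau/r$.
- The error in $(\tilde v_{i,k})_j$ has norm at most $\lambda_u\delta/\sqrt d$, since $j$ is drawn after $\tilde v_{i,k}$.

With our choice of $r$, the total error has squared norm at most $\xi^2/d$.

Let $A_k=\|m_k-e_k\|_*^2$ and $B_k=\|\hat e_k-e_k\|_*^2$. The uniform choice of $j$ and convexity give, respectively,

$$A_k\le(1-\tfrac1d)\|m_{k-1}-e_k\|_*^2+\frac{\xi^2}d,\qquad B_k\le(1-\tfrac1d)\|\hat e_{k-1}-e_k\|_*^2+\frac{A_k}d.$$

Thus $A_0\le E_0+\xi^2/d$ and $B_0\le E_0+A_0/d$. For $k\ge1$, Young's inequality with parameter $1/(2d)$ yields

$$A_k\le(1-\tfrac1{2d})A_{k-1}+2d\kappa^2s_k^2+\frac{\xi^2}d,\qquad B_k\le(1-\tfrac1{2d})B_{k-1}+2d\kappa^2s_k^2+\frac{A_k}d.$$

Summing gives $\sum A_k\le4Z$ and $\sum B_k\le4Z+2\sum A_k\le12Z$. Finally,

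$$d(\hat e_k-\hat e_{k-1})=(m_k-e_k)+(e_k-e_{k-1})+(e_{k-1}-\hat e_{k-1}).$$

Since $\sum\|e_k-e_{k-1}\|_*^2\le E_0+\kappa^2S^2\le Z$, the second claim follows with constant $3(4+1+12)=51$. ∎

**Lemma 3.** *Let $\bar y_k=\frac1N\sum_iy_{i,k}$ and $D_k=\|y_k-y_{k-1}\|_*^2$. Then $\sum_k\mathbb E\|g_k-\bar y_k\|^2\le14\zeta\sum_kD_k$.*

*Proof.* Let $H_k=\|y_k-\hat y\|_*^2$ just before step 6. That step multiplies this quantity by $1-p$. Young's inequality gives $H_{k+1}\le(1-p/2)H_k+3D_{k+1}/p$. Since $H_0=D_0$, we obtain $\sum H_k\le6p^{-2}\sum D_k$.

Given everything before step 4, the mean of $g_k-\bar y_k$ is $(1-p)(g_{k-1}-\bar y_{k-1})$. Its random part is the sampling error in the average of

$$(1-p)(y_{i,k}-y_{i,k-1})+p(y_{i,k}-\hat y_i).$$

The variance factor for sampling without replacement is $\frac{N-N_p}{N_p(N-1)}=p\zeta$. Hence

$$\mathbb E\|g_k-\bar y_k\|^2\le(1-p)\,\mathbb E\|g_{k-1}-\bar y_{k-1}\|^2+2p\zeta(D_k+p^2H_k).$$

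Summing over $k$ proves the claim. ∎

**Proof of (a).** By Lemmas 1 and 2 and Assumption 3,

$$\sum D_k\le4V_0+4\ell^2S^2+16K\lambda_u^2\delta^2+102Z/d^2.$$

Also $\mathbb E\|\bar y_k-\nabla F(\omega_k)\|^2\le2\lambda_u^2\delta^2+2B_k$. Lemma 3 therefore gives

$$\sum\mathbb E\|g_k-\nabla F(\omega_k)\|^2\le28\zeta\sum D_k+4K\lambda_u^2\delta^2+48Z\le2856\Lambda^2S^2+\mathcal R,\tag{3}$$

where

$$\mathcal R=\mathcal O\big(\zeta V_0+(d+\zeta/d)E_0\big)+K\cdot\mathcal O\big((1+\zeta)\lambda_u^2\delta^2+(d+\zeta/d)(\ell+\kappa)\tau\big).$$

The function $F$ is $(\ell+\kappa)$-smooth, and $\ell+\kappa\le\Lambda$. Thus

$$\frac2\eta\big(F(\omega_{k+1})-F(\omega_k)\big)\ge\|\nabla F(\omega_k)\|^2+(1-\Lambda\eta)\|g_k\|^2-\|g_k-\nabla F(\omega_k)\|^2.$$

Take expectations, sum, and use (3) together with $S^2\le\eta^2\sum\mathbb E\|g_k\|^2$. The terms in $\|g_k\|^2$ can be dropped, since $1/60+2856/3600<1$. We obtain $\sum\mathbb E\|\nabla F(\omega_k)\|^2\le2\Delta/\eta+\mathcal R$. Dividing by $K=T/2$ proves (a).

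If the game is decoupled and the probes are omitted, the left sides in Lemma 2 vanish, so the argument holds with $Z=0$. ∎

**Proof of (b).** Let $\Pi$ subtract the mean of all $n$ blocks from each block. By (2), $\lambda\Pi\theta^*=\Pi G(\theta^*)$. Compare $G(\theta^*)$ with its value when all agents use the mean parameter. This gives

$$\lambda\|\Pi\theta^*\|\le\sqrt n\sigma+L\|\Pi\theta^*\|.$$

The variance of the members' equilibrium policies is therefore at most $n\sigma^2/(N\mu^2)$. Their mean minus $\omega$ equals $(\nabla F-\frac1N\sum_ie_i)/\lambda_u$. Consequently,

$$\frac1N\sum_{i\le N}\|\theta_i^*-\omega\|^2\le\frac{n\sigma^2}{N\mu^2}+\frac{2\|\nabla F\|^2+2C_e^2}{\lambda_u^2}.$$

Assumption 3 and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ complete the proof. ∎

## Appendix 3: Proof of Theorem 2

We construct a function whose $M$ hidden directions must be found in order, at a cost of $\Omega(d)$ values each. We then embed it in an outsider's response. All constants in this appendix are absolute.

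### Construction

Fix the following smooth functions on $\mathbb R$.

- $\Gamma$ is nonincreasing, equals $1$ on $(-\infty,0]$, and equals $0$ on $[1,\infty)$. Put $b(s)=s^2\Gamma(s-1)$.
- $h\le0$ is supported in $[-2,4]$, is nonincreasing on $(-\infty,3]$, and has $h'\le-4$ on $[-1,3]$.
- $\psi$ is nondecreasing, vanishes on $(-\infty,2]$, is constant on $[6,\infty)$, and has $\psi'\ge6+\sup|h'|$ on $[3,5]$.
- $\chi(t)=\Gamma((t-5)/W)$, where $W$ is large enough that $\sup|\chi'|\cdot\sup|h|\cdot\sup_{[1,2]}|b'|\le1/2$.

Checking the intervals $(-\infty,-1]$, $[-1,3]$ and $[3,5]$ gives

$$s-\psi'(s)+h'(s)\le-1\qquad(s\le5).\tag{4}$$

Fix $\rho\in(0,1)$ with $16(\rho^{-2}-1)\ge5+W$.

Let $u_1,\dots,u_M\in\mathbb R^d$ be orthonormal, and put $z_j=\langle u_j,x\rangle$. Let $P_k$ project onto the orthogonal complement of $u_1,\dots,u_k$. Set $R=C_1\sqrt M$, with $C_1\ge1$ chosen below. Let $\mathcal H(x)=\|x\|^2/2$ for $\|x\|\le2R$, and $\mathcal H(x)=2R\|x\|-2R^2$ otherwise. For $k\le M$, define

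$$Q_k=\|P_kx\|^2+\sum_{j\le k}b(z_j),\qquad Y_k=\sum_{j\le k}h(z_j)\,\Gamma\Big(\sum_{i<j}\Gamma(z_i-4)\Big),$$

$$f_k(x)=\mathcal H(x)+\Gamma\Big(\frac{\|x\|^2}{R^2}-1\Big)\Big[\chi(Q_k)Y_k-\sum_{j\le k}\psi(z_j)\Big].$$

Write $f,Q,Y$ for $f_M,Q_M,Y_M$. The term $Y$ pushes the first unfinished coordinate forward. The factor $\chi(Q)$ switches this push off far from the hidden directions.

**Lemma 4.** *For suitable constants $C_0$ and $C_1$:*

*(i) $\nabla f$ is $C_0$-Lipschitz, $\|\nabla f\|\le C_0\sqrt M$, and $f(0)-\inf f\le C_0M$.*

*(ii) If $\|x\|\ge R$ or $z_M<4$, then $\|\nabla f(x)\|\ge1/2$.*

*(iii) $f(x)=f_k(x)$ if $\|x\|\ge2R$. The same holds if $|z_j|\le1$ for all $j>k$ and $|z_k|\le\rho\|P_{k-1}x\|$.*

*Proof.* (i) Let $j_0$ be the first index with $z_{j_0}<4$, if there is one. The terms of $Y$ with $z_j\ge4$ vanish to second order at $x$. The terms after $j_0$ vanish near $x$, because their inner sums are at least one. Thus the value, gradient and Hessian of $Y$ at $x$ come from term $j_0$ alone, and are zero if $j_0$ does not exist.

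A nonnegative function with Hessian norm at most $a$ has squared gradient at most $2a$ times its value. Apply this to $Q$ and to the inner sums in $Y$, whose Hessians are bounded. The derivatives of $\chi$ and $\Gamma$ vanish at large arguments. It follows that $\chi(Q)Y$ has bounded value, gradient and Hessian.

The square bracket in $f$ therefore has value $\mathcal O(M)$, gradient $\mathcal O(\sqrt M)$ and Hessian $\mathcal O(1)$. The cutoff multiplying it has gradient $\mathcal O(1/R)$ and Hessian $\mathcal O(1/R^2)$. Their product has value $\mathcal O(M)$, gradient $\mathcal O(\sqrt M)$ and Hessian $\mathcal O(1)$, uniformly in $C_1\ge1$. Choose $C_1$ so that this gradient has norm at most $R-1$. Since $\mathcal H\ge0=\mathcal H(0)$ and $\nabla\mathcal H$ is $1$-Lipschitz with norm at most $2R$, part (i) follows.

(ii) If $\|x\|\ge R$, then $\|\nabla\mathcal H\|\ge R$, so $\|\nabla f\|\ge1$. Now suppose that $\|x\|<R$, $z_M<4$ and $\|\nabla f(x)\|<1/2$. Then $j_0$ exists. Put $\beta=\chi'(Q)Y\ge0$, and let $\partial_i$ denote differentiation along $u_i$. We have

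$$P_M\nabla f=(1+2\beta)P_Mx,\qquad \partial_if=z_i-\psi'(z_i)+\beta b'(z_i)+\chi(Q)\,\partial_iY.$$

- Let $i<j_0$. Then $b(z_i)=b'(z_i)=0$. Also $\partial_iY\le0$, since it is a product of three nonpositive factors. If $z_i\le5$, then (4) gives $\partial_if\le-1$, which is impossible. Hence $z_i>5$, and the factor multiplying $h(z_{j_0})$ in $Y$ equals one.
- Let $i>j_0$, so that $\partial_iY=0$. If $z_i\le1$, then $\partial_if=(1+2\beta)z_i$. If $z_i\in[1,2]$, the choice of $W$ gives $\partial_if\ge1/2$, which is impossible. If $z_i\ge2$, then $b(z_i)=0$. In every possible case, $b(z_i)\le(\partial_if)^2$.
- If $z_{j_0}\le-1$, then $\partial_{j_0}f\le z_{j_0}\le-1$, which is impossible. Hence $b(z_{j_0})\le4$.

Together these give $Q\le\|\nabla f\|^2+4<5$. Thus $\chi(Q)=1$ and $\beta=0$. Now (4) gives $\partial_{j_0}f\le-1$, a contradiction.

(iii) The first case is immediate. In the second, $\psi(z_j)=0$ and $b(z_j)=z_j^2$ for $j>k$. So $Q=Q_k$, and the sums of $\psi$ agree. If $z_k\le4$, all terms of $Y$ after $k$ vanish, and $Y=Y_k$. If $z_k>4$, then

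$$Q\ge\|P_{k-1}x\|^2-z_k^2\ge16(\rho^{-2}-1)\ge5+W,$$

so $\chi(Q)=0$. In both cases $f(x)=f_k(x)$. ∎

### Hiding the Directions

**Lemma 5.** *Let $m=\lfloor\rho^2d/8\rfloor$, $M\ge2$, and $d\ge C_2M\log d$ with $d\ge2$ and $C_2$ sufficiently large. Draw $(u_1,\dots,u_M)$ uniformly among orthonormal frames. For any randomized algorithm receiving exact values of $f$, with probability at least $1/2$, its first $(M-1)m$ queries all satisfy $\|\nabla f\|\ge1/2$.*

*Proof.* We use concentration on the sphere (Vershynin 2018, Theorem 5.1.4). A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^D$ deviates from its mean by more than $t$ with probability at most $2e^{-c_1Dt^2}$. Every sphere below has $D\ge d/2$.

Fix the algorithm's random seed. Consider a simulated run with $M-1$ stages of $m$ queries, in which stage $k$ is answered by $f_k$. The value $f_k(x)$ is determined by $x$, $u_1,\dots,u_{k-1}$ and $\langle u_k,x\rangle$.

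*Future directions.* A query $x$ in stage $k$ is a function of $u_1,\dots,u_k$. Given these vectors, each $u_j$ with $j>k$ is uniform on the unit sphere of their orthogonal complement. If $\|x\|\le2R$, the probability that $|z_j|>1$ is therefore at most $2e^{-c_2d/M}$.

*The current direction.* Condition on $u_1,\dots,u_{k-1}$. Apply Gram–Schmidt to the successive vectors $P_{k-1}x$ in stage $k$. When a vector is dependent on the earlier ones, add a new direction in the range of $P_{k-1}$ by a fixed rule. This gives orthonormal $w_1,\dots,w_m$, each determined by the earlier numbers $\langle w_l,u_k\rangle$.

After each such measurement, the unmeasured part of $u_k$ is uniform on a sphere in the remaining subspace. By induction, $(\langle w_l,u_k\rangle)_{l\le m}$ has the law of the first $m$ coordinates of a uniform unit vector. Its expected norm is at most $\sqrt{2m/d}\le\rho/2$. Except with probability $2e^{-c_3d}$, its norm is at most $\rho$. In that event, every query in the stage satisfies $|z_k|\le\rho\|P_{k-1}x\|$.

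The total failure probability is at most $2M^2me^{-c_2d/M}+2Me^{-c_3d}\le1/2$, for $C_2$ large. Outside the failure event, Lemma 4(iii) shows that every simulated answer equals the true answer, so the two runs coincide. Each query also has $\|x\|>2R$ or $|z_M|\le1$. Lemma 4(ii) finishes the proof. ∎

### The Game

Set $M=\lceil(T+1)/m\rceil+1$. For $c$ small enough, the range of $T$ ensures that $m\ge\rho^2d/16$, that $M=\mathcal O(T/d)$, and that Lemma 5 applies. Define

$$\Phi(\omega)=-\frac{\kappa s^2}{C_0}f(\omega/s),\qquad s^2=\frac\Delta{\kappa M}.$$

By Lemma 4(i), $\nabla\Phi$ is $\kappa$-Lipschitz, $\sup\Phi-\Phi(0)\le\Delta$, and $\|\nabla\Phi\|\le\sqrt{\kappa\Delta}$.

Let $a=\lambda_u\sqrt{\kappa\Delta}/L$. Index the members cyclically, call the outsider $o$, and set

$$\mathcal J_i(\theta)=a\langle\mathbf 1_1,\theta_o-\theta_{i+1}\rangle,\qquad \mathcal J_o(\theta)=\frac{\lambda_u}a\langle\mathbf 1_1,\theta_o\rangle\,\Phi(\theta_1).$$

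The members' return functions do not depend on the hidden frame. Their own gradients vanish, and $G_o=(\lambda_u/a)\Phi(\theta_1)\mathbf 1_1$ is $L$-Lipschitz. Thus Assumption 1 holds. By (2),

$$\theta_i^*=\omega,\qquad \theta_o^*=\omega+\Phi(\omega)\mathbf 1_1/a.$$

It follows that $F_i=F=\Phi$, $v_i=0$ and $e_i=\nabla\Phi$. Assumption 2 and the stated bounds on the gap, $V_0$ and $E_0$ all hold.

Everything observed in a round is a known function of $\omega$ and the single number $\Phi(\omega)$. Treat the output as query $T+1$. By Lemma 5, with probability at least $1/2$,

$$\|\nabla F(\hat\omega)\|^2\ge\frac{\kappa^2s^2}{4C_0^2}=\frac{\kappa\Delta}{4C_0^2M}.$$

Averaging over frames gives one fixed game with $\mathbb E\|\nabla F(\hat\omega)\|^2\ge\kappa\Delta/(8C_0^2M)$. Since $M=\mathcal O(T/d)$, this is at least $c\kappa d\Delta/T$ for $c$ small enough. ∎
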